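\documentclass[10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\jp}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}

\title[Stochastic control with distributed delays]{Stochastic control with distributed delays in the state and in the control: viscosity solutions for unbounded controls and sharp thresholds for bounded coefficients}
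\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the Hilbert space Hamilton--Jacobi--Bellman equation of a discounted stochastic control problem with square integrable delay kernels in the state and in the control. Controls may be unbounded, also in the diffusion, if the cost is coercive in the control. Under continuity and growth conditions and a detectability inequality, the equation has a viscosity solution in a natural growth class exactly when the problem is stabilizable, and the value function is then the only one. When the control set and the nonlinear coefficients are bounded, the rightmost characteristic root gives the optimal range of discount rates and, for unstable systems, the optimal uniqueness class. We apply the results to advertising, time-to-build and regulator problems.
\end{abstract}

\maketitle

\section{Introduction}
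This paper concerns the controlled stochastic delay equation in $\R^n$
\begin{equation}\label{sdde}
\begin{aligned}
dy(t)={}&\Big[a_0y(t)+b_0(y(t),u(t))+\int_{-d}^0\big(a_1(\xi)y(t+\xi)+p_1(\xi)u(t+\xi)\big)d\xi\Big]dt\\
&+\sigma_0(y(t),u(t))\,dW(t),
\end{aligned}
\end{equation}
with square integrable kernels $a_1,p_1$ and controls with values in $U\subset\R^p$. The cost to be minimized is
\[
\E\int_0^\infty e^{-\rho t}l(y(t),u(t))\,dt,\qquad \rho>0 .
\]
A construction of Vinter and Kwong \cite{VK}, adapted to stochastic equations in \cite{GM,dF}, makes the problem Markovian on $X=\R^n\times L^2([-d,0];\R^n)$. Its Hamilton--Jacobi--Bellman (HJB) equation has the form
\begin{equation}\label{hjb}
\rho v-\langle\cA x,Dv\rangle+H(x_0,Dv,D^2v)=0,\qquad x=(x_0,x_1)\in X,
\end{equation}
with an unbounded operator $\cA$ and a degenerate, fully nonlinear Hamiltonian $H$.

De Feo \cite[Theorem 5.4]{dF} characterized the value function $V$ as the unique $B$-continuous viscosity solution of \eqref{hjb}. In that theorem $U,b_0,\sigma_0$ are bounded, $b_0,\sigma_0$ do not depend on $y$, and $|l|\le C(1+|y|^m)$. The discount rate must exceed a constant which is at least $m(1+|a_0|)$, however stable the system is. Uniqueness is obtained only for growth exponents below $\rho/(1+|a_0|)$. Thus a linear utility already forces $\rho>1$, and linear-quadratic problems are excluded. We improve this theorem in two ways, keeping its state space and its test functions.

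First, we find its exact range of validity. Let $\lambda_0$ be the largest real part of a root of
\begin{equation}\label{char}
\det\Delta(\lambda)=0,\qquad \Delta(\lambda):=\lambda I-a_0-\int_{-d}^0e^{\lambda\xi}a_1(\xi)\,d\xi,
\end{equation}
and let $\nu$ be the size of the largest Jordan block of $\cA$ on the line $\operatorname{Re}\lambda=\lambda_0$. Suppose that $U,b_0,\sigma_0$ are bounded and $|l|\le C(1+|y|^m)$, with the continuity conditions of Section \ref{s:setup}. Theorem \ref{t:sharp} gives the following.
\begin{itemize}
\item If $\lambda_0\le0$, then for every $\rho>0$ the only viscosity solution of polynomial growth is $V$.
\item If $\lambda_0>0$ and $\rho>m\lambda_0$, then $V$ is the only viscosity solution that is
\[
o\Big(\big(|x|/(\log|x|)^{\nu-1}\big)^{\rho/\lambda_0}\Big)\qquad\text{as }|x|\to\infty.
\]
With $O$ in place of $o$, \emph{every} such equation has a continuum of solutions.
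\item If $\rho\le m\lambda_0$ and $l=|y|^m$, then $V$ takes the value $+\infty$ and there is no solution in these classes.
\end{itemize}

Second, we remove the boundedness assumptions. Theorem \ref{t:main} allows any $U$, coefficients of linear growth in $(y,u)$, and costs that grow like $|u|^r$ in the control, where $r\ge2$. In the state, the cost may grow like $|y|^r$ from above and like a smaller power from below. As functions of $y$, the drift $b_0$ is uniformly continuous and one-sided Lipschitz, and $\sigma_0$ is Lipschitz, or $\frac12$-H\"older if $n=1$. The Hamiltonian may equal $+\infty$. The result has the form familiar from algebraic Riccati equations: a detectability inequality gives comparison, and existence is then equivalent to stabilizability. Detectability holds for every $\rho>0$ if $l\ge c(|y|^r+|u|^r)-C$. For linear systems with such a cost, constant diffusion and unconstrained controls, solvability of \eqref{hjb} becomes a rank condition (Corollary \ref{c:rank}).

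Several earlier works are close to ours. For delays in the state only, uniqueness for large $\rho$ and partial regularity are proved in \cite{dFFS}, on the basis of \cite[Chapter 3]{FGS}; see \cite{dFS,dFSW} for feedbacks. Tang and Zhou \cite{TZ} dispense with $B$-continuity by changing the notion of solution. They treat a finite horizon and Lipschitz data, with bounds uniform in the control. Semilinear equations with delayed controls or Volterra kernels are solved in the mild sense in \cite{GMa,BdF}. In finite dimension and on a finite horizon, Da Lio and Ley \cite{DL1,DL2} prove comparison for unbounded controls; in \cite{DL2} they allow an infinite Hamiltonian, for solutions that are $o(|x|^r)$. For deterministic stationary equations, stabilizability is used in \cite{CDP} and limits of finite horizon problems in \cite{MS}. We know of no earlier result that gives the optimal discount rate or growth class for \eqref{hjb}, or uniqueness for it with an unbounded control in the diffusion. We do not treat pointwise delays or differentiability of $V$.

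Our proofs do not double the variables. That method sees $\cA$ only through its dissipativity constant, which can be much larger than $\lambda_0$. Instead we show that subsolutions and supersolutions satisfy the two inequalities of dynamic programming. Inequalities of this kind appear in \cite{Sw,FGS2}, and our use of mollified value functions as smooth subsolutions follows \cite{FV,Kr}. The additional device is to replace $y$ inside the coefficients by a new control $z$ and to penalize $z-y$. Up to a small change of the penalty, the resulting problem is finite dimensional in suitable moving coordinates. In particular we never need the estimate $|x_0|\le C|x|_{-1}$, whose failure is the reason for the state independent coefficients in \cite[Remarks 4.5 and 4.7]{dF}.

Section \ref{s:setup} lists the assumptions and Section \ref{s:lift} constructs the lifted state. Section \ref{s:B} treats finite horizon problems. Section \ref{s:hjb} contains the main theorems and their proofs, and Section \ref{s:app} the applications.

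\section{Setup and assumptions}\label{s:setup}
We write $\jp{x}=(1+|x|^2)^{1/2}$. Let $W$ be the canonical $\R^q$-valued Wiener process with its augmented filtration. Let $a_0\in\R^{n\times n}$, $a_1\in L^2([-d,0];\R^{n\times n})$ and $p_1\in L^2([-d,0];\R^{n\times p})$. Functions on $[-d,0]$ are extended by zero. We fix $U\subset\R^p$, a point $u_0\in U$, a discount rate $\rho>0$ and an exponent $r\ge2$. Put
\[
\|u\|_T=\Big(\E\int_0^T|u(t)|^rdt\Big)^{1/r}.
\]
The set $\cU$ of controls consists of the progressively measurable $U$-valued processes with $\|u\|_T<\infty$ for all $T$. The set $\cZ$ is defined likewise with $\R^n$ in place of $U$.

\begin{assumption}\label{a:state}
The maps $b_0:\R^n\times U\to\R^n$ and $\sigma_0:\R^n\times U\to\R^{n\times q}$ are continuous. There are $L>0$ and a concave modulus of continuity $\omega$ such that, for all $y,z,u$,
\begin{gather*}
|b_0(y,u)|+|\sigma_0(y,u)|\le L(1+|y|+|u|),\\
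|b_0(y,u)-b_0(z,u)|+|\sigma_0(y,u)-\sigma_0(z,u)|\le\omega(|y-z|),\\
(b_0(y,u)-b_0(z,u))\cdot(y-z)\le L|y-z|^2 .
\end{gather*}
Moreover, either $\sigma_0$ is $L$-Lipschitz in $y$, or $n=1$ and $|\sigma_0(y,u)-\sigma_0(z,u)|^2\le L(|y-z|+|y-z|^2)$.
\end{assumption}

\begin{assumption}\label{a:cost}
The cost $l:\R^n\times U\to\R$ is continuous and, for some $c,L>0$ and $m\in[0,r)$,
\begin{equation}\label{lgrowth}
c|u|^r-L\jp{y}^m\le l(y,u)\le L(\jp{y}^r+|u|^r).
\end{equation}
For all $R,\eps>0$ there is $C_{R,\eps}$ such that
\begin{equation}\label{lcont}
|l(z,u)-l(y,u)|\le\eps(1+|u|^r)+C_{R,\eps}|z-y|^r,\qquad |y|\le R,\ z\in\R^n,\ u\in U.
\end{equation}
\end{assumption}

Condition \eqref{lcont} holds for quadratic costs with $r=2$, and for every continuous $l=l_1(y)+l_2(u)$ satisfying \eqref{lgrowth}. Assumptions \ref{a:state} and \ref{a:cost} are in force throughout. The sharpness results concern the following special case.

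\begin{assumption}\label{a:bdd}
$U$, $b_0$ and $\sigma_0$ are bounded. The cost is continuous, $|l(y,u)|\le L\jp{y}^m$ for some $m\ge0$, and $l(\cdot,u)$ is uniformly continuous on bounded sets, uniformly in $u$.
\end{assumption}

Assumption \ref{a:bdd} implies Assumption \ref{a:cost} for every $r\ge2$ with $r>m$, and $\cU$ then does not depend on $r$. The data of \cite[Theorem 5.4]{dF} satisfy Assumptions \ref{a:state} and \ref{a:bdd}. The letter $C$ denotes constants that may vary between lines.

\section{Markovian representation in a Hilbert space}\label{s:lift}
On $X$ let $Ax=(x_1(0),-x_1')$, with domain $\{x:x_1\in W^{1,2},\ x_1(-d)=0\}$. By \cite[Section 3]{dF}, $A^*x=(0,x_1')$ on $\{x:x_1\in W^{1,2},\ x_1(0)=x_0\}$, and $A$ generates the semigroup
\[
e^{tA}x=\Big(x_0+\int_0^tx_1(-s)\,ds,\ x_1(\cdot-t)\Big).
\]
Define
\begin{gather*}
\cA x=Ax+(a_0x_0,a_1x_0),\qquad S(t)=e^{t\cA},\qquad f(z,u)=(b_0(z,u),p_1u),\\
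b(z,u)=(a_0z,a_1z)+f(z,u),\qquad \sigma(z,u)=(\sigma_0(z,u),0).
\end{gather*}
The lifted state equation is
\begin{equation}\label{see}
dY=[\cA Y+f(Y_0,u)]dt+\sigma(Y_0,u)\,dW,\qquad Y(0)=x,
\end{equation}
and its drift can also be written $AY+b(Y_0,u)$. For $z\in\cZ$ and $u\in\cU$ set
\[
\hat Y^{x,z,u}(t)=e^{tA}x+\int_0^te^{(t-s)A}b(z,u)\,ds+\int_0^te^{(t-s)A}\sigma(z,u)\,dW .
\]
The components of this continuous process are
\begin{align}
\hat Y_0(t)={}&(e^{tA}x)_0+\int_0^t\Big[a_0z+b_0(z,u)+\int_0^s\big(a_1(\theta-s)z(\theta)+p_1(\theta-s)u(\theta)\big)d\theta\Big]ds\notag\\
&+\int_0^t\sigma_0(z,u)\,dW,\label{Y0}\\
\hat Y_1(t)(\xi)={}&x_1(\xi-t)+\int_0^t\big(a_1(\xi-t+s)z(s)+p_1(\xi-t+s)u(s)\big)ds .\label{Y1}
\end{align}
A mild solution of \eqref{see} is a process with $Y_0\in\cZ$ and $Y=\hat Y^{x,Y_0,u}$. Given the histories of $y$ and $u$, take $x_0=y(0)$ and $x_1(\xi)=\int_{-d}^\xi(a_1(\theta)y(\theta-\xi)+p_1(\theta)u(\theta-\xi))d\theta$. Then \eqref{Y0} with $z=Y_0$ is exactly \eqref{sdde}, as in \cite[Theorem 3.2]{dF}.

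The Burkholder--Davis--Gundy (BDG) inequality gives
\begin{equation}\label{hatmom}
\E\sup_{t\le T}|\hat Y^{x,z,u}(t)|^r\le C_T\big(\jp{x}^r+\|z\|_T^r+\|u\|_T^r\big).
\end{equation}
The integral in \eqref{Y1} is a Hilbert--Schmidt operator applied to $(z,u)\in L^2(0,t)$. Hence, for fixed $x,T,R$,
\begin{equation}\label{tight}
\text{the laws of }\hat Y^{x,z,u}(T)\text{ with }\|z\|_T+\|u\|_T\le R\text{ are tight in the norm topology of }X.
\end{equation}

\begin{lemma}\label{l:stab}
Let $Y^j=\hat Y^{x^j,z^j,u^j}$ and $\tilde Y^j=\hat Y^{\tilde x^j,\tilde z^j,\tilde u^j}$, where $x^j-\tilde x^j\rightharpoonup0$. Put
\[
e^j=|u^j-\tilde u^j|+|(b_0,\sigma_0)(\tilde z^j,u^j)-(b_0,\sigma_0)(\tilde z^j,\tilde u^j)|.
\]
Suppose that $z^j-Y^j_0$, $\tilde z^j-\tilde Y^j_0$ and $e^j$ tend to $0$ in $L^2(0,T)$ in probability. Then $Y^j_0-\tilde Y^j_0$ and $Y^j-\tilde Y^j-e^{\cdot A}(x^j-\tilde x^j)$ tend to $0$ uniformly on $[0,T]$ in probability.
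\end{lemma}

\begin{proof}
Let $Q(t)=Y_0^j(t)-\tilde Y_0^j(t)-(e^{tA}(x^j-\tilde x^j))_0$. The last term tends to $0$ uniformly in $t$, so $z^j-\tilde z^j-Q\to0$ in $L^2(0,T)$ in probability. Since $\omega(a)\le\eps+C_\eps a$, \eqref{Y0} gives $Q(0)=0$ and
\begin{align*}
dQ={}&\Big[a_0Q+b_0(\tilde z^j+Q,u^j)-b_0(\tilde z^j,u^j)+\int_0^ta_1(s-t)Q(s)\,ds+\alpha^j\Big]dt\\
&+\big[\sigma_0(\tilde z^j+Q,u^j)-\sigma_0(\tilde z^j,u^j)+\beta^j\big]dW,
\end{align*}
where $\int_0^T(|\alpha^j|^2+|\beta^j|^2)dt\to0$ in probability. Let $\tau$ be the first time at which $|Q|$ or $\int_0^\cdot(|\alpha^j|^2+|\beta^j|^2)ds$ reaches $1$, capped at $T$.

If $\sigma_0$ is Lipschitz, let $\psi_\eps(y)=(\eps^2+|y|^2)^{1/2}-\eps$. Otherwise let $\psi_\eps$ be a Yamada--Watanabe function \cite{YW}: it is even, convex and $C^2$, with $|y|-\eps\le\psi_\eps\le|y|$ and $|y|\psi_\eps''\le\eps$. In both cases $D^2\psi_\eps$ is bounded, $D\psi_\eps(y)$ is a nonnegative multiple of $y$ of length at most $1$, and for $\eps\le1$
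\[
|D^2\psi_\eps(y)|\,|\sigma_0(z+y,u)-\sigma_0(z,u)|^2\le C(\eps+|y|).
\]
It\^o's formula yields
\[
\E|Q(t\wedge\tau)|\le C\eps+C\int_0^t\E|Q(s\wedge\tau)|\,ds+C_\eps\E\int_0^\tau(|\alpha^j|+|\beta^j|^2)\,ds .
\]
Apply Gronwall's lemma, let $j\to\infty$, and then let $\eps\to0$. This gives $\E\int_0^\tau|Q|\,dt\to0$. Since $|Q|\le1$ up to $\tau$, both coefficients of $dQ$, multiplied by $1_{[0,\tau]}$, tend to $0$ in $L^2(\Omega\times[0,T])$. By Doob's inequality $\E\sup_{t\le\tau}|Q|^2\to0$, and so $\PP(\tau<T)\to0$. This settles the first component. The second follows from \eqref{Y1}.
\end{proof}

\begin{prop}\label{p:state}
For $x\in X$ and $u\in\cU$, equation \eqref{see} has a unique mild solution $Y^{x,u}$, and
\begin{equation}\label{mom}
\E\sup_{t\le T}\jp{Y^{x,u}(t)}^r\le C_T\big(\jp{x}^r+\|u\|_T^r\big).
\end{equation}
If $x^j\to x$ and $\|u^j-u\|_T\to0$, then $\E\sup_{t\le T}|Y^{x^j,u^j}-Y^{x,u}|^r\to0$.
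\end{prop}

\begin{proof}
Define $Y^j=\hat Y^{x,z^j,u}$ with $z^j(t)=Y^j_0((t-1/j)^+)$, successively on intervals of length $1/j$. By \eqref{hatmom} and Gronwall's lemma, the $Y^j$ satisfy \eqref{mom}. By \eqref{Y0}, $\E\int_0^T|z^j-Y_0^j|^2dt\to0$. Lemma \ref{l:stab}, applied to any two subsequences, shows that $(Y^j)$ is Cauchy in probability in $C([0,T];X)$. Its limit is a mild solution satisfying \eqref{mom}. The lemma also gives uniqueness.

For the last claim, use the lemma with $\tilde z^j=Y_0^{x,u}$ and $\tilde u^j=u$. Vitali's theorem gives $\|e^j\|_T\to0$, so $Q^j=Y_0^{x^j,u^j}-Y_0^{x,u}\to0$ uniformly in probability. Since $\omega(a)\le\omega(a\wedge1)+\omega(1)a$, the BDG and Gronwall inequalities bound the expectation in the claim by
\[
C\big(|x^j-x|^r+\|e^j\|_T^r+\|\omega(|Q^j|\wedge1)\|_T^r\big)\to0 .\qedhere
\]
\end{proof}

Estimate \eqref{mom} also holds conditionally for the equation restarted at a stopping time. We will use the usual flow property, a consequence of pathwise uniqueness (see \cite{CTT} and \cite[Chapter 2]{FGS}). It says that, given $W|_{[0,t]}$, the process $Y^{x,u}(t+\cdot)$ is the solution started at $Y^{x,u}(t)$, driven by the shifted noise and the shifted control.

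\subsection{The cost functional}
Put
\[
J_T(x,u)=\E\int_0^Te^{-\rho t}l(Y_0^{x,u}(t),u(t))\,dt,\qquad J=\liminf_{T\to\infty}J_T,\qquad V(x)=\inf_{u\in\cU}J(x,u).
\]

\begin{definition}
Let $m<k\le r$. The problem is \emph{$k$-detectable} if there are $K_1,K_2>0$ such that, for all $x,u,T$,
\begin{equation}\label{det}
e^{-\rho T}\E\jp{Y^{x,u}(T)}^k+\E\int_0^Te^{-\rho t}\jp{Y^{x,u}(t)}^kdt\le K_1\jp{x}^k+K_2J_T(x,u).
\end{equation}
It is \emph{$k$-stabilizable} if $V\le C\jp{\cdot}^k$ for some $C$.
\end{definition}

If \eqref{det} holds and $J(x,u)<\infty$, then
\begin{equation}\label{detinf}
\E\int_0^\infty e^{-\rho t}\jp{Y^{x,u}(t)}^kdt\le K_1\jp{x}^k+K_2J(x,u).
\end{equation}
By \eqref{lgrowth}, $J(x,u)$ is then an absolutely convergent integral over $[0,\infty)$.

\subsection{The characteristic roots}
The resolvent of $\cA$ is compact, and \eqref{Y1} shows that $S(t)$ is compact for $t\ge d$. The equation $\cA x=\lambda x$ means that $\Delta(\lambda)x_0=0$ and $x_1(\xi)=\int_{-d}^\xi e^{-\lambda(\xi-\theta)}a_1(\theta)x_0\,d\theta$. So the spectrum consists of the roots of \eqref{char}, and every eigenvector has $x_0\ne0$. Roots exist by Hadamard's theorem, because $\det\Delta$ has exponential type and behaves like $\lambda^n$ as $\lambda\to+\infty$.

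By the spectral theory of eventually compact semigroups \cite[Section V.3]{EN}, each right half-plane contains finitely many roots. The spectral projection $P$ for the roots with maximal real part $\lambda_0$ has finite rank, and the growth bound of $S$ on $\ker P$ is less than $\lambda_0$. On $X_*=PX$ the semigroup extends to a group. Let $\mathsf N$ be the nilpotent part of $\cA|_{X_*}$ and let $\nu\ge1$ be the least integer with $\mathsf N^\nu=0$. Then
\begin{equation}\label{gamma}
|S(t)|\le C\gamma(t),\qquad \gamma(t):=(1+t)^{\nu-1}e^{\lambda_0t},\qquad t\ge0 .
\end{equation}

\section{$B$-continuity on a finite horizon}\label{s:B}
Fix any $\mu$ for which $\tilde\cA=\cA-\mu I$ is maximal dissipative and invertible; all large $\mu$ qualify \cite[Section 4]{dF}. Put $B=(\tilde\cA^{-1})^*\tilde\cA^{-1}$ and $|x|_{-1}=|\tilde\cA^{-1}x|$. Since $\tilde\cA^{-1}$ is compact and injective, $|\cdot|_{-1}$ metrizes the weak topology on balls. Thus $B$-(semi)continuity is weak sequential (semi)continuity.

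Let $\cG_k$ be the class of functions $\varphi:X\to\R$ for which there are constants $C$ and $C_\eps$ with
\[
-\eps\jp{x}^k-C_\eps\le\varphi(x)\le C\jp{x}^k\qquad\text{for all }x\in X,\ \eps>0 .
\]
For norm continuous $\varphi\in\cG_r$, define the Nisio operators $\cT_T$ by
\[
J_T(x,u;\varphi)=J_T(x,u)+e^{-\rho T}\E\varphi(Y^{x,u}(T)),\qquad \cT_T\varphi(x)=\inf_{u\in\cU}J_T(x,u;\varphi).
\]
By Proposition \ref{p:state}, $J_T(x,u;\varphi)$ is continuous in $(x,u)$. By \eqref{lgrowth} and \eqref{mom},
\begin{equation}\label{coer}
J_T(x,u;\varphi)\ge\tfrac c2e^{-\rho T}\|u\|_T^r-\eps\jp{x}^r-C_\eps,\qquad J_T(x,u_0;\varphi)\le C\jp{x}^r,
\end{equation}
with constants depending on $T$ and $\varphi$. Hence $\cT_T\varphi\in\cG_r$, and every $1$-optimal control satisfies $\|u\|_T\le C\jp{x}$.

The cost may have the critical growth $r$, so \eqref{mom} does not make it uniformly integrable. The next lemma gets around this by stopping at a well chosen level.

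\begin{lemma}\label{l:lsc}
Let $\varphi\in\cG_r$ be continuous. Let $|x^j|$, $\|z^j\|_T$ and $\|u^j\|_T$ be bounded, and put $Y^j=Y^{x^j,u^j}$. Let $\Xi^j$ be integrable random variables with uniformly integrable negative parts. Suppose that $\int_0^T|z^j-Y^j_0|^rdt$ and $(\varphi(Y^j(T))-\Xi^j)^+$ tend to $0$ in probability. Then
\[
\limsup_{j\to\infty}\Big(\cT_T\varphi(x^j)-\E\Big[\int_0^Te^{-\rho t}l(z^j,u^j)\,dt+e^{-\rho T}\Xi^j\Big]\Big)\le0 .
\]
\end{lemma}

\begin{proof}
Let $M_j=\sup_{t\le T}|Y^j(t)|$ and fix an integer $N\ge1$ with $2^N>\sup_j|x^j|$. We have $\sum_{i\ge0}2^{ir}\PP(M_j\ge2^i)\le2\E M_j^r\le C$. So there is $R_j\in\{2^N,2^{N+1},\dots,2^{2N}\}$ with $R_j^r\PP(M_j\ge R_j)\le C/N$. Let $\tau_j$ be the first time at which $|Y^j|$ reaches $R_j$ or $\int_0^\cdot|z^j-Y_0^j|^rds$ reaches $1$, capped at $T$. With $\Omega_j=\{\tau_j<T\}$ we get
\[
\limsup_jR_j^r\PP(\Omega_j)\le C/N.
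\]
Use the control $u^j$ until $\tau_j$ and $u_0$ afterwards. Estimate \eqref{mom} after $\tau_j$ gives, with $C$ independent of $N$,
\[
\cT_T\varphi(x^j)\le\E\Big[\int_0^{\tau_j}e^{-\rho t}l(Y_0^j,u^j)\,dt+1_{\Omega_j^c}e^{-\rho T}\varphi(Y^j(T))\Big]+CR_j^r\PP(\Omega_j).
\]
By \eqref{lcont} with $R=2^{2N}$, replacing $Y^j_0$ by $z^j$ in the integral costs $o(1)$ as $j\to\infty$. Also $1_{\Omega_j^c}(\varphi(Y^j(T))-\Xi^j)^+\le C_N+(\Xi^j)^-$, so this variable tends to $0$ in $L^1$. The upper limit in the statement is therefore at most
\[
\frac CN+\limsup_j\E\Big[1_{\Omega_j}\Big(L\int_0^T\jp{z^j}^mdt+(\Xi^j)^-\Big)\Big].
\]
The variables in round brackets are uniformly integrable because $m<r$. Let $N\to\infty$.
\end{proof}

\begin{prop}\label{p:dpp}
If $\varphi\in\cG_r$ is $B$-continuous, so is $\cT_T\varphi$. For all $x,u,t$ and $\delta>0$ there is $\tilde u\in\cU$, equal to $u$ on $[0,t)$, such that
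\begin{equation}\label{dpp}
J_{t+T}(x,\tilde u;\varphi)-\delta\le J_t(x,u;\cT_T\varphi)\le J_{t+T}(x,u;\varphi).
\end{equation}
In particular $\cT_{t+T}\varphi=\cT_t\cT_T\varphi$.
\end{prop}

\begin{proof}
Let $x^j,\tilde x^j$ be bounded with $x^j-\tilde x^j\rightharpoonup0$. Let $u^j$ be $1/j$-optimal for $\cT_T\varphi(\tilde x^j)$, and put $z^j=Y_0^{\tilde x^j,u^j}$ and $\Xi^j=\varphi(Y^{\tilde x^j,u^j}(T))$. On balls, $\varphi$ is uniformly continuous for $|\cdot|_{-1}$. So \eqref{mom}, \eqref{coer} and Lemma \ref{l:stab} give the hypotheses of Lemma \ref{l:lsc}, and $\limsup_j(\cT_T\varphi(x^j)-\cT_T\varphi(\tilde x^j))\le0$. Exchanging the sequences proves $B$-continuity.

The second inequality in \eqref{dpp} follows from the flow property. For the first, let $\delta\le1$. The open sets $\{J_T(\cdot,u';\varphi)<\cT_T\varphi+\delta\}$, $u'\in\cU$, cover $X$. Hence there are a countable Borel partition $(O_i)$ of $X$ and controls $u_i$ that are $\delta$-optimal on $O_i$. After time $t$, on the event $\{Y^{x,u}(t)\in O_i\}$, apply $u_i$ to the shifted noise. The resulting control is in $\cU$, because $\|u_i\|_T\le C\jp{x'}$ for all $x'\in O_i$.
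\end{proof}

\section{The value function as the unique viscosity solution}\label{s:hjb}
For $y\in\R^n$, $\mathbf p\in X$ and a bounded self-adjoint operator $Z$ on $X$, let
\[
H(y,\mathbf p,Z)=\sup_{u\in U}\Big\{-\langle f(y,u),\mathbf p\rangle-\tfrac12\Tr\big(\sigma\sigma^*(y,u)Z\big)-l(y,u)\Big\}\in(-\infty,+\infty].
\]
Let $H^*$ be the upper semicontinuous envelope of $H$ in the norm topology.

The test functions are those of \cite{dF,FGS}. A \emph{regular} test function is a $B$-lower semicontinuous $\phi\in C^2(X)$ with $\phi,D\phi,D^2\phi,A^*D\phi$ uniformly continuous. A \emph{radial} test function is $g=g_0(|\cdot|)$, with $g_0\in C^2([0,\infty))$ nondecreasing and $g_0'(0)=0$. For a sum $\psi=\phi+g$ of such functions, put
\begin{align*}
\Lambda\psi(x)&=\langle x,\cA^*D\phi(x)\rangle+\mu\langle x,Dg(x)\rangle,\\
\cL^u\psi(x)&=\Lambda\psi(x)+\langle f(x_0,u),D\psi(x)\rangle+\tfrac12\Tr\big(\sigma\sigma^*(x_0,u)D^2\psi(x)\big).
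\end{align*}

\begin{definition}\label{d:visc}
A locally bounded $B$-upper semicontinuous $v$ is a viscosity subsolution of \eqref{hjb} if, for every such $\psi$ and every local maximum point $x$ of $v-\psi$,
\[
\rho v(x)-\Lambda\psi(x)+H(x_0,D\psi(x),D^2\psi(x))\le0 .
\]
A locally bounded $B$-lower semicontinuous $w$ is a viscosity supersolution if, for every such $\psi$ and every local minimum point $x$ of $w+\psi$,
\[
\rho w(x)+\Lambda\psi(x)+H^*(x_0,-D\psi(x),-D^2\psi(x))\ge0 .
\]
A viscosity solution is a function with both properties.
\end{definition}

When $(y,\mathbf p,Z)$ varies in a small enough neighbourhood of a given point, the expression in braces changes by at most $\eps(1+|u|^r)$. This has two consequences. First, if $U$ is bounded or $r>2$, the supremum can locally be restricted to bounded $u$, so $H$ is finite and continuous. In the setting of \cite{dF}, Definition \ref{d:visc} is therefore \cite[Definition 5.3]{dF}. Second, the supersolution inequality implies that for each $\eps>0$ there is $u\in U$ with
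\begin{equation}\label{super}
\rho w(x)+\cL^u\psi(x)-l(x_0,u)+\eps(1+|u|^r)\ge0 .
\end{equation}

\begin{theorem}\label{t:main}
Let Assumptions \ref{a:state} and \ref{a:cost} hold, let $m<k\le r$, and let the problem be $k$-detectable.
\begin{enumerate}[(i)]
\item Every viscosity subsolution with $v\le C\jp{\cdot}^k$ satisfies $v\le V$. Every viscosity supersolution $w\in\cG_k$ satisfies $V\le w$.
\item Equation \eqref{hjb} has a viscosity solution in $\cG_k$ if and only if the problem is $k$-stabilizable. In that case $V$ is its unique viscosity solution in $\cG_k$.
\end{enumerate}
\end{theorem}

\begin{prop}\label{p:det}
Let Assumptions \ref{a:state} and \ref{a:cost} hold and let $m<k\le r$. The problem is $k$-detectable in each of the following cases:
\begin{enumerate}[(a)]
\item $k=r$ and $l\ge c(|y|^r+|u|^r)-L$, with any $\rho>0$;
\item $\rho>\max\{0,k\lambda_0\}$, and $|b_0|+|\sigma_0|\le\eps|y|+C_\eps(1+|u|)$ for every $\eps>0$;
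\item $\rho$ is sufficiently large.
\end{enumerate}
In cases (b) and (c) it is also $k$-stabilizable if $l(y,u_0)\le C\jp{y}^k$, which is automatic for $k=r$.
\end{prop}

If $\lambda_0>0$, put
\[
\kappa=\rho/\lambda_0,\qquad \Theta(R)=(1+R)^\kappa\big(\log(e+R)\big)^{-(\nu-1)\kappa}.
\]
We write $v=O(\Theta)$ if $|v(x)|\le C\Theta(|x|)$, and $v=o(\Theta)$ if $|v(x)|\le\eps\Theta(|x|)+C_\eps$ for every $\eps>0$.

\begin{theorem}\label{t:sharp}
Let Assumptions \ref{a:state} and \ref{a:bdd} hold and let $\rho>0$.
\begin{enumerate}[(i)]
\item If $\lambda_0\le0$, then $V$ is the unique viscosity solution of \eqref{hjb} with polynomial growth.
\item If $\lambda_0>0$ and $\rho>m\lambda_0$, then $V$ is the unique viscosity solution that is $o(\Theta)$. There is a continuum of viscosity solutions that are $O(\Theta)$.
\item If $\rho\le m\lambda_0$ and $l(y,u)=|y|^m$, then $V(x)=+\infty$ for some $x$. No viscosity supersolution satisfies $w\ge-C\Theta(|\cdot|)$ for a constant $C$.
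\end{enumerate}
\end{theorem}

\begin{remark}
The constant $C$ in the hypotheses of \cite[Theorem 5.4]{dF} is at least the shift $\mu$ used there, and $\mu>\max\{\lambda_0,1+|a_0|\}$. That theorem needs $\rho>Cm$, and its uniqueness class has growth exponents below $\rho/C$. So it is contained in Theorem \ref{t:sharp}(i) and (ii).
\end{remark}

\subsection{Long horizon limits}
\begin{prop}\label{p:exist}
Let $\varphi\in\cG_r$ be $B$-continuous, and let $v:X\to\R$ satisfy $\sup_x\jp{x}^{-r}|\cT_T\varphi(x)-v(x)|\to0$ as $T\to\infty$. Then $\cT_tv=v$ for all $t$, and $v$ is a viscosity solution.
\end{prop}

\begin{proof}
The limit $v$ is $B$-continuous and belongs to $\cG_r$. By \eqref{mom},
\[
|J_t(x,u;\cT_T\varphi)-J_t(x,u;v)|\le o(1)(\jp{x}^r+\|u\|_t^r)\qquad\text{as }T\to\infty.
\]
With \eqref{coer} this gives $\cT_tv=\lim_T\cT_t\cT_T\varphi=v$.

Fix $\bar x$ and write $Y=Y^{\bar x,u}$. By the flow property,
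\[
M^u(t)=\int_0^te^{-\rho s}l(Y_0,u)\,ds+e^{-\rho t}v(Y(t))
\]
is a continuous submartingale, and $\inf_u\E M^u(1)=v(\bar x)$. By optional stopping, for any stopping times $\tau^u\le1$,
\begin{equation}\label{stop}
v(\bar x)=\inf_u\E M^u(\tau^u).
\end{equation}
If $\psi$ is a test function and $\tau\le1$ is at most the exit time of $Y$ from a ball, then
\begin{equation}\label{ito}
\E e^{-\rho\tau}\psi(Y(\tau))\le\psi(\bar x)+\E\int_0^\tau e^{-\rho t}(\cL^{u(t)}\psi-\rho\psi)(Y(t))\,dt .
\end{equation}
To see this, apply It\^o's formula to $j(j-\tilde\cA)^{-1}Y$, use $\langle\cA x,D\psi(x)\rangle\le\Lambda\psi(x)$ on $D(\cA)$, and let $j\to\infty$ by dominated convergence.

Suppose that $v-\psi$ has a local maximum at $\bar x$, equal to $0$ without loss of generality. Take a constant control $u$, and let $\tau$ be the exit time from a small ball around $\bar x$, capped at $h$. Combine \eqref{stop} and \eqref{ito}, divide by $h$ and let $h\to0$. We obtain $\rho v(\bar x)\le\cL^u\psi(\bar x)+l(\bar x_0,u)$ for every $u$, which is the subsolution inequality.

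Suppose next that $v+\psi$ has a local minimum $0$ at $\bar x$ and that the supersolution inequality fails. Add to $\psi$ the test function
\[
\big((|x|^2-|\bar x|^2)^+\big)^3+\frac{|x-\bar x|_{-1}^4}{1+|x-\bar x|_{-1}^4},
\]
which vanishes to second order at $\bar x$. Its infimum on each sphere centred at $\bar x$ is positive, since $x^j\rightharpoonup\bar x$ and $\limsup|x^j|\le|\bar x|$ imply $x^j\to\bar x$. By the definition of $H^*$, there are a ball around $\bar x$ and $\delta>0$ such that $\cL^u\psi-\rho\psi-l\le-\delta$ in the ball for all $u$, and $v+\psi\ge\delta$ on its boundary. Let $\tau$ be the exit time from this ball, capped at $1$. By \eqref{ito}, for every control,
\[
\E M^u(\tau)\ge v(\bar x)+\delta e^{-\rho}\E[\tau+1_{\{\tau<1\}}]\ge v(\bar x)+\delta e^{-\rho}.
\]
This contradicts \eqref{stop}.
\end{proof}

\subsection{Optimality inequalities}
The next proposition is the main step. It needs no condition on $\rho>0$.

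\begin{prop}\label{p:super}
Let $w$ be a viscosity supersolution, and let $\varphi\in\cG_r$ be continuous with $\varphi\le w$. Then $\cT_T\varphi\le w$ for all $T>0$.
\end{prop}

\begin{proof}
Let $g(x)=\jp{x}^r$. By Young's inequality, $\cL^ug\le M(g+|u|^r)$ for some $M\ge\rho$. Put $K=e^{\rho T}(Me^{(M+3)T}+2)$, fix $0<\eps\le c/(2K)$, and define
\[
G(t,x)=\eps e^{(M+3)(T-t)}g(x),\qquad l_\eps(y,u)=l(y,u)-K\eps|u|^r .
\]
The cost $l_\eps$ satisfies Assumption \ref{a:cost}, and on $[0,T]\times X\times U$
\begin{equation}\label{barrier}
\partial_tG+\cL^uG\le-3\eps g-2\eps|u|^r+e^{-\rho t}(l-l_\eps)(x_0,u).
\end{equation}

\emph{Step 1: comparison with smooth functions.} Let $0<T'\le T$. Let $\phi$ be bounded and weakly sequentially continuous on $[0,T']\times X$, differentiable in $t$, and such that $\pm\phi(t,\cdot)$ are regular test functions. Suppose that, for all $t,x,u$,
\begin{equation}\label{smooth}
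\partial_t\phi+\cL^u\phi+e^{-\rho t}l_\eps(x_0,u)+2\eps g+\eps|u|^r\ge0 .
\end{equation}
We claim that $F=e^{-\rho t}w+G-\phi$ attains its minimum at time $T'$.

The function $F$ is weakly sequentially lower semicontinuous, and it is coercive because $w\ge\varphi$. So it has a minimum point $(t,x)$. If $t<T'$, then $\partial_tF\ge0$ there, that is, $\rho e^{-\rho t}w(x)\le\partial_t(G-\phi)(t,x)$. Use \eqref{super} with $\psi=e^{\rho t}(G-\phi)(t,\cdot)$ and $\eps/2$, and then \eqref{barrier} and \eqref{smooth}. For some $u$ we get
\[
0\le(\partial_t+\cL^u)(G-\phi)-e^{-\rho t}l+\tfrac\eps2(1+|u|^r)\le-\eps g-\eps|u|^r+\tfrac\eps2(1+|u|^r)<0 .
\]
This contradiction proves the claim.

\emph{Step 2: moving coordinates.} The vectors $(x_0,x_1)$ with $x_1$ smooth and equal to $x_0$ near $0$ form a dense subspace of $X$. Choose an orthonormal basis $(e_i)$ of $X$ in this subspace, and let $P_jx=(\langle e_i,x\rangle)_{i\le j}$. The function $\tilde w=e^{-\rho T}w+\frac\eps2g$ is bounded below and coercive. Put
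\[
\varphi_j(\zeta)=\min\Big\{j,\ \inf_{x'\in X}\big(\tilde w(x')+j|\zeta-P_jx'|\big)\Big\},\qquad\zeta\in\R^j .
\]
Each $\varphi_j$ is bounded and Lipschitz, and they have a common lower bound. Moreover $\varphi_j(P_jx)\uparrow\tilde w(x)$. Indeed, almost minimizers $x'$ stay bounded and converge weakly to $x$, and $\tilde w$ is $B$-lower semicontinuous.

Fix $j$. Choose an integer $N$ such that $h=T/N$ satisfies $j(4h)^{r/2}\le\eps/2$, and put $t_i=\min\{ih,T\}$ for $0\le i\le N+1$. For $1\le i\le N$, let $\chi_i:\R\to[0,1]$ be smooth, equal to $1$ up to $t_i$ and to $0$ after $t_i+h$. Let $\chi_{N+1}$ be the smooth $\R^{j\times n}$-valued function, constant up to $T$, for which the rows of $\chi_{N+1}(T-\cdot)$ are the second components of $e_1,\dots,e_j$. For $t\in[0,T]$ define
\[
\Pi_i(t)x=\chi_i(t)x_0+\int_{-d}^0\chi_i(t-\xi)x_1(\xi)\,d\xi,\qquad \Pi=(\Pi_1,\dots,\Pi_{N+1}).
\]
Then $\Pi_{N+1}(T)=P_j$ and
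\begin{equation}\label{approx}
|\Pi_i(t)x-x_0|\le\sqrt{3h}\,|x|\qquad\text{if }i\le N,\ t_i-2h\le t\le t_i .
\end{equation}
The range of $\Pi_i(t)^*$ lies in $D(A^*)$, so $\Pi_i(t)A$ extends to a bounded operator. Integration by parts gives
\begin{equation}\label{frame}
\Pi_i'(t)x+\Pi_i(t)Ax=\chi_i'(t)x_0,\qquad\text{which vanishes for }t\le t_i .
\end{equation}

\emph{Step 3: an auxiliary problem.} In $\R^{nN+j}$ consider the dynamics
\[
d\zeta(s)=\Pi(s)b(z,u)\,ds+\Pi(s)\sigma(z,u)\,dW,\qquad\zeta(t)=\zeta .
\]
The control is the pair $(z,u)$, with values in $\R^n\times U$, $r$-integrable and progressively measurable for the noise after $t$. The terminal cost is $\varphi_j(\zeta_{N+1}(T))$ and the running cost is
\[
\ell(s,\zeta,z,u)=e^{-\rho s}l_\eps(z,u)+\eps|z|^r+j\frac{|z-\zeta_i|^r}{\jp{\zeta_i}^r},\qquad s\in[t_{i-1},t_i),\ i\le N .
\]
Let $v_j(t,\zeta)$ be the value function. It does not depend on $\zeta_i$ when $i\le N$ and $t\ge t_i$. Since $m<r$,
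\begin{equation}\label{auxcoer}
e^{-\rho s}l_\eps(z,u)+\eps|z|^r\ge c_\eps(|z|^r+|u|^r)-C_\eps,\qquad c_\eps>0 .
\end{equation}

In Steps 3 and 4 the constants $C$ may depend on $j$ and $\eps$. Comparison with the control $(0,u_0)$ shows that $v_j$ is bounded, and that $1$-optimal controls are bounded in $L^r$ uniformly in $(t,\zeta)$. The increments of $\zeta(\cdot)$ do not depend on its initial value, and $|D_\zeta\ell|\le C\jp{z}^r$. So the costs of these controls, and $v_j$ itself, are Lipschitz in $\zeta$ with a common constant. Concatenating controls as in Proposition \ref{p:dpp}, we get for every constant $(z,u)$ and $t<t'\le T$
\begin{equation}\label{subdpp}
v_j(t,\zeta)\le\E\Big[\int_t^{t'}\ell(s,\zeta(s),z,u)\,ds+v_j(t',\zeta(t'))\Big].
\end{equation}
The choice $(0,u_0)$ gives
\begin{equation}\label{time}
v_j(t,\zeta)\le v_j(t',\zeta)+C\sqrt{t'-t}.
\end{equation}
Hence $v_j(\cdot,\zeta)$ has one-sided limits everywhere, and $v_j$ is Borel.

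Take $t'=t+\tau$ in \eqref{subdpp} and integrate against a nonnegative smooth function of $(t,\zeta)$ with compact support in $\{0<t<T\}$. Move the shifts in $t$ and $\zeta$ onto this function, divide by $\tau$ and let $\tau\to0$. For every $(z,u)$ we obtain, in the sense of distributions,
\begin{equation}\label{distr}
\partial_tv_j+\Pi(t)b(z,u)\cdot Dv_j+\tfrac12\Tr\big(\Pi(t)\sigma\sigma^*(z,u)\Pi(t)^*D^2v_j\big)+\ell\ge0 .
\end{equation}

\emph{Step 4: mollification.} Let $0<\delta<\min\{1,\sqrt h\}$ and $T'=T-\delta^2$. For $t\le T'$, let $\bar v(t,\zeta)$ be the average of $v_j(t+\tau,\zeta+\zeta')$ against a product of standard mollifiers supported in $\{0<\tau<\delta^2\}$ and $\{|\zeta'|<\delta\}$. Define $\bar\ell$ from $\ell$ in the same way.

After mollification in $\zeta$ alone, the gradient of $v_j$ is bounded by $C$ and its Hessian by $C/\delta$. Also $|\Pi(t+\tau)-\Pi(t)|\le C\delta^2$. So $\bar v$ satisfies \eqref{distr} pointwise, with $\ell$ replaced by $\bar\ell+C\delta(1+|z|^2+|u|^2)$. By \eqref{approx}, the bound $\sqrt{3h}|x|+\delta\le\sqrt{4h}\jp{x}$ and the choice of $h$,
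\[
\bar\ell(t,\Pi(t)x,x_0,u)\le e^{-\rho t}l_\eps(x_0,u)+\tfrac32\eps g(x)+C\delta(g(x)+|u|^r).
\]

Put $\phi(t,x)=\bar v(t,\Pi(t)x)$. All derivatives of $\bar v$ are bounded, so $\phi$ has the regularity required in Step 1. The terms of $\partial_t\phi+\cL^u\phi$ that contain $\Pi'$ or $A$ add up to $\sum_iD_{\zeta_i}\bar v\cdot\chi_i'(t)x_0$, by \eqref{frame}. This sum is zero, because $\chi_i'(t)=0$ for $t\le t_i$ and $D_{\zeta_i}\bar v=0$ for $t>t_i$. The remaining terms are the derivative terms of \eqref{distr} for $\bar v$, with $z=x_0$. Hence \eqref{smooth} holds for small $\delta$.

At time $T'$, \eqref{time} and $M\ge\rho$ give
\begin{gather*}
\phi(T',x)\le\varphi_j(P_jx)+C\delta\jp{x},\\
e^{-\rho T'}w(x)+G(T',x)\ge e^{\rho\delta^2}\big(\tilde w+\tfrac\eps2g\big)(x)\ge\varphi_j(P_jx)-C\delta+\tfrac\eps2g(x).
\end{gather*}
So $F(T',\cdot)\ge0$ for small $\delta$, and Step 1 yields $F(0,\cdot)\ge0$. By \eqref{time}, $v_j(0,\cdot)\le\bar v(0,\cdot)+C\delta$. Letting $\delta\to0$, we conclude that
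\begin{equation}\label{key}
v_j(0,\Pi(0)x)\le w(x)+G(0,x)\qquad\text{for all }x\text{ and }j .
\end{equation}

\emph{Step 5: removing the penalty.} Fix $x$. Let $(z^j,u^j)$ be $1/j$-optimal for the left side of \eqref{key}, and put $\hat Y^j=\hat Y^{x,z^j,u^j}$ and $Y^j=Y^{x,u^j}$. By \eqref{frame}, $\Pi_i(t)e^{(t-s)A}=\Pi_i(s)$ for $s\le t\le t_i$. Therefore $\zeta_i(t)=\Pi_i(t)\hat Y^j(t)$ for $t\le t_i$.

By \eqref{auxcoer} and \eqref{key}, $\|z^j\|_T$ and $\|u^j\|_T$ are bounded in $j$, and
\[
\E\sum_{i\le N}\int_{t_{i-1}}^{t_i}|z^j-\zeta_i|^r\jp{\zeta_i}^{-r}dt=O(1/j).
\]
Since $h\to0$ as $j\to\infty$, \eqref{hatmom} and \eqref{approx} show that $\int_0^T|z^j-\hat Y_0^j|^rdt\to0$ in probability. By Lemma \ref{l:stab}, $\sup_{t\le T}|\hat Y^j-Y^j|\to0$ in probability.

Let $\Xi^j=e^{\rho T}\varphi_j(P_j\hat Y^j(T))$; these variables have a common lower bound. The continuous functions $(\varphi-e^{\rho T}\varphi_j\circ P_j)^+$ decrease to $0$. By Dini's theorem they do so uniformly on compact sets. By \eqref{tight}, both $(\hat Y^j(T))$ and $(Y^j(T))$ are tight, so $(\varphi(Y^j(T))-\Xi^j)^+\to0$ in probability. Now Lemma \ref{l:lsc} for the cost $l_\eps$, together with \eqref{key}, gives
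\[
\inf_{u\in\cU}\big\{J_T(x,u;\varphi)-K\eps\|u\|_T^r\big\}\le w(x)+G(0,x).
\]
By \eqref{coer}, almost minimizers on the left stay bounded in $\|\cdot\|_T$ as $\eps\to0$. Hence $\cT_T\varphi(x)\le w(x)$.
\end{proof}

\begin{prop}\label{p:sub}
Let $v$ be a viscosity subsolution, and let $\varphi\in\cG_r$ be continuous with $v\le\varphi$. Then $v\le\cT_T\varphi$ for all $T>0$.
\end{prop}

\begin{proof}
Fix $a\in U$. Then $-v$ is a supersolution for the problem with control set $\{a\}$ and cost $-l$. That problem satisfies Assumption \ref{a:cost} with $(r+1,r)$ in place of $(r,m)$. Proposition \ref{p:super} thus gives $v\le J_h(\cdot,a;\varphi')$ for every $h>0$ and every continuous $\varphi'\ge v$ with $|\varphi'|\le C\jp{\cdot}^r$.

For a finite set $U_0\subset U$, put $\mathcal Q\varphi'=\min_{a\in U_0}J_h(\cdot,a;\varphi')$. This is again a continuous majorant of $v$ with the same order of growth. Let $h=T/N$. Iteration and the flow property give $v\le\mathcal Q^N\varphi\le J_T(\cdot,u;\varphi)$ for every $U_0$-valued control that is constant in time on each $[ih,(i+1)h)$.

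As $U_0$ and $N$ vary, these controls are dense in $\cU$ for $\|\cdot\|_T$. Indeed, one projects a control onto a large finite subset of $U$, approximates the result by adapted step processes, and projects again. The continuity of $J_T$ in $u$ finishes the proof.
\end{proof}

\subsection{Proofs of the main results}
Write $V_T=\cT_T0$.

\begin{proof}[Proof of Theorem \ref{t:main}]
\emph{Step 1: subsolutions.} Let $v\le C\jp{\cdot}^k$ be a subsolution, with $C>0$, and let $J(x,u)<\infty$. Proposition \ref{p:sub} gives
\[
v(x)\le J_T(x,u)+Ce^{-\rho T}\E\jp{Y^{x,u}(T)}^k .
\]
By \eqref{detinf}, $J_T(x,u)\to J(x,u)$ and the last term tends to $0$ along a sequence $T\to\infty$. Hence $v\le V$.

\emph{Step 2: bounds on $V_T$.} If $\varphi\in\cG_k$ is continuous, \eqref{det} gives for every $\eps>0$
\begin{equation}\label{trans}
J_T(x,u;\varphi)\ge(1-\eps K_2)J_T(x,u)-\eps K_1\jp{x}^k-C_\eps e^{-\rho T}.
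\end{equation}
A supersolution $w\in\cG_k$ has the continuous minorant $\sup_{0<\eps\le1}(-\eps\jp{\cdot}^k-C_\eps)\in\cG_k$. By Proposition \ref{p:super} and \eqref{trans}, for $\eps<1/K_2$,
\[
(1-\eps K_2)V_T\le w+\eps K_1\jp{\cdot}^k+C_\eps e^{-\rho T}.
\]
It follows that $\limsup_TV_T\le w$ and
\begin{equation}\label{VT}
\sup_TV_T\le C\jp{\cdot}^k .
\end{equation}
Stabilizability also implies \eqref{VT}: take $u$ with $J(x,u)\le C\jp{x}^k$, and use \eqref{detinf} in the inequality $J_T\le J+L\E\int_0^\infty e^{-\rho t}\jp{Y}^kdt$. Finally, $l\ge-\eps\jp{y}^k-C_\eps$ and \eqref{det} always give $V_T\ge-\eps K_1\jp{\cdot}^k-C_\eps/\rho$.

It remains to show that, under \eqref{VT}, $V=\lim_TV_T$ and $V$ is a viscosity solution in $\cG_k$. Both assertions of the theorem then follow.

\emph{Step 3: convergence.} We use an averaging argument known from receding horizon control \cite{GMTT}. By Step 2, $|V_T|\le C\jp{\cdot}^k$ for all $T$. Let $T,T'\ge T_0$, and let $u$ be $\delta$-optimal for $V_T(x)$, with $\delta\le1$. By \eqref{det} there is $t\le T_0$ with $e^{-\rho t}\E\jp{Y^{x,u}(t)}^k\le C\jp{x}^k/T_0$. Proposition \ref{p:dpp} yields
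\[
V_{T'}(x)\le J_t(x,u;V_{T'-t})\le J_t(x,u;V_{T-t})+\frac{C\jp{x}^k}{T_0}\le V_T(x)+\delta+\frac{C\jp{x}^k}{T_0}.
\]
So $\jp{\cdot}^{-k}V_T$ converges uniformly. The limit $V_\infty$ of $V_T$ lies in $\cG_k$ by Step 2. By Proposition \ref{p:exist}, it is a viscosity solution and $\cT_1V_\infty=V_\infty$.

Since $V_T\le J_T(\cdot,u)$ for all $u$, we have $V_\infty\le V$. Conversely, apply \eqref{dpp} on the intervals $[i,i+1]$, with errors $2^{-i-1}\delta$. This produces $u\in\cU$ with $J_N(x,u;V_\infty)\le V_\infty(x)+\delta$ for all integers $N$. In \eqref{trans} with $\varphi=V_\infty$, let $T=N\to\infty$ and then $\eps\to0$. We get $J(x,u)\le V_\infty(x)+\delta$. Hence $V=V_\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:det}]
Let $I_T$ denote the left side of \eqref{det}.

(a) By \eqref{Y1}, $|Y_1(t)|^r\le C|x|^r+C\int_{(t-d)^+}^t(|Y_0|^r+|u|^r)ds$. This controls the integral in $I_T$. For the terminal term, use \eqref{mom} on $[t,T]$ and average over $t\in[T-1,T]$; if $T<1$, use $t=0$. We obtain
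\[
I_T\le C\jp{x}^r+C\E\int_0^Te^{-\rho t}(|Y_0|^r+|u|^r)\,dt .
\]
The last expectation is at most $(J_T+L/\rho)/c$.

(b), (c) We claim that for some $t_0>0$ and all $x,u$,
\begin{equation}\label{onestep}
e^{-\rho t_0}\E\jp{Y(t_0)}^k\le\tfrac12\jp{x}^k+C(1+\|u\|_{t_0}^r).
\end{equation}
In case (c) this follows from \eqref{mom} and Jensen's inequality, with $t_0=1$. In case (b), write \eqref{see} in mild form with the semigroup $S$. Use \eqref{mom} and the sublinear bound, with $\eps$ small depending on $t_0$, to get $\E|Y(t_0)-S(t_0)x|^r\le\jp{x}^r+C_{t_0}(1+\|u\|_{t_0}^r)$. By Jensen's inequality,
\[
\E\jp{Y(t_0)}^k\le C_k(1+|S(t_0)|^k)\jp{x}^k+C_{t_0}(1+\|u\|_{t_0}^r),
\]
where $C_k$ depends only on $k$. By \eqref{gamma}, \eqref{onestep} holds for large $t_0$.

Apply \eqref{onestep} on the intervals $[it_0,(i+1)t_0]\subset[0,T]$, sum over $i$, and use \eqref{mom} at intermediate times. This gives
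\begin{equation}\label{IT}
I_T\le C\jp{x}^k+C\E\int_0^Te^{-\rho t}|u|^rdt .
\end{equation}
Since $m<k$, \eqref{lgrowth} gives $c\E\int_0^Te^{-\rho t}|u|^rdt\le J_T+\eps I_T+C_\eps$. For small $\eps$ we obtain \eqref{det}. The stabilizability claim follows from \eqref{IT} with $u\equiv u_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:sharp}]
Here $r$ may be taken as large as we like. Part (i) follows from Theorem \ref{t:main} and Proposition \ref{p:det}(b), with $k=r$ arbitrarily large.

Let $\lambda_0>0$ and take $r>\max\{2,m,\kappa\}$. Since $f$ and $\sigma$ are bounded, \eqref{gamma} gives
\begin{equation}\label{dev}
\E|Y^{x,u}(t)-S(t)x|^\alpha\le C_\alpha\gamma(t)^\alpha\qquad\text{for all }\alpha>0\text{ and all }x,u,t .
\end{equation}
We have $\Theta(aR)\le C(1+a)^\kappa\Theta(R)$ for $a,R\ge0$, and $\Theta(\gamma(t))$ is comparable to $e^{\rho t}$. Therefore
\begin{equation}\label{crit}
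\sup_{t,u}e^{-\rho t}\E\Theta(|Y^{x,u}(t)|)\le C\jp{x}^\kappa .
\end{equation}

\emph{Uniqueness in (ii).} Fix $k$ with $\max\{m,\kappa-\frac12\}<k<\kappa$. By Theorem \ref{t:main} and Proposition \ref{p:det}(b), $V$ is a viscosity solution in $\cG_k$, so $V=o(\Theta)$. Let $v=o(\Theta)$ be another solution. Propositions \ref{p:super} and \ref{p:sub} give $v=\cT_Tv$ and $V=\cT_TV$. By \eqref{crit},
\[
|v(x)-V(x)|\le\sup_ue^{-\rho T}\E|v-V|(Y^{x,u}(T))\le C\eps\jp{x}^\kappa+C_\eps e^{-\rho T}.
\]
Let $T\to\infty$ and then $\eps\to0$.

\emph{Nonuniqueness in (ii).} By the real Jordan form, $X_*$ has a Euclidean norm $|\cdot|_*$ with $\frac d{dt}|S(t)z|_*\ge\frac{\lambda_0}2|S(t)z|_*$. Let $\Sigma$ be its unit sphere. Then $(t,\theta)\mapsto S(t)\theta$ is a diffeomorphism from $\R\times\Sigma$ onto $X_*\setminus\{0\}$. Choose a Lipschitz function $\Psi\not\equiv0$ on $\Sigma$ with compact support in $\{\mathsf N^{\nu-1}\theta\ne0\}$, and extend it by
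\[
\Psi(S(t)\theta)=e^{\rho t}\Psi(\theta),\qquad\Psi(0)=0 .
\]
The extension is continuous, and locally Lipschitz away from $0$. For $\theta$ in the support and $t\ge0$, $|S(t)\theta|$ is comparable to $\gamma(t)$, uniformly in $\theta$. So $\Psi$ is $O(\Theta)$ and is not $o(\Theta)$.

In particular $|\Psi(\theta+\zeta)-\Psi(\theta)|\le C|\zeta|\jp{\zeta}^\kappa$ for $\theta\in\Sigma$ and $\zeta\in X_*$. If $z=S(t)\theta$ with $t\ge0$, it follows that
\[
|\Psi(z+\zeta)-\Psi(z)|=e^{\rho t}|\Psi(\theta+S(-t)\zeta)-\Psi(\theta)|\le Ce^{(\kappa-1/2)\lambda_0t}\jp{\zeta}^{\kappa+1}.
\]
Also $|z|\ge c_\lambda e^{\lambda t}$ for every $\lambda<\lambda_0$. Hence
\begin{equation}\label{Psi}
|\Psi(z+\zeta)-\Psi(z)|\le C\jp{z}^k\jp{\zeta}^{\kappa+1},\qquad z,\zeta\in X_*,
\end{equation}
where the case $|z|_*\le1$ follows from $\Psi=O(\Theta)$.

By homogeneity,
\[
e^{-\rho T}\Psi(PY^{x,u}(T))=\Psi(Px+\Gamma_T),\qquad \Gamma_T=\int_0^TS(-t)P\big(f(Y_0,u)\,dt+\sigma(Y_0,u)\,dW\big).
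\]
In every $L^\alpha$ with $\alpha<\infty$, the variables $\Gamma_T$ are bounded and converge to a limit $\Gamma_\infty$, uniformly in $x$ and $u$. By \eqref{dev} and $\rho>m\lambda_0$, we have $|J_T(x,u)|\le C\jp{x}^m$, and $J_T\to J$ uniformly in $u$ and in bounded $x$. So $\cT_T(\Psi\circ P)$ converges, uniformly on bounded sets, to
\[
v_\Psi(x)=\inf_{u\in\cU}\big\{J(x,u)+\E\Psi(Px+\Gamma_\infty)\big\}.
\]
By \eqref{Psi}, $|\cT_T(\Psi\circ P)-\Psi\circ P|\le C\jp{\cdot}^k$ for all $T$. Since $k<r$ and $\Psi\circ P$ is $B$-continuous, Proposition \ref{p:exist} shows that $v_\Psi$ is a viscosity solution. It satisfies $v_\Psi-\Psi\circ P=o(\Theta)$. The solutions $v_{a\Psi}$, $a\in\R$, are therefore distinct and $O(\Theta)$.

\emph{Proof of (iii).} Choose $z\in X_*$ with $\mathsf N^{\nu-1}z\ne0$. The latter vector is a sum of complex eigenvectors for distinct eigenvalues, each with nonzero first component. So $(S(t)z)_0=\gamma(t)(\pi(t)+o(1))$, where $\pi$ is a nonzero trigonometric polynomial. Hence $|(S(t)z)_0|\ge c_0\gamma(t)$, for some $c_0>0$, on a set $\mathcal I$ of times of infinite measure.

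Let $x=Rz$ with $R$ large. By \eqref{dev}, $\PP(|Y_0^{x,u}(t)|\ge\gamma(t))\ge\frac12$ for all $u$ and all $t\in\mathcal I$. Thus
\[
V(x)\ge V_T(x)\ge\frac12\int_{\mathcal I\cap[0,T]}e^{-\rho t}\gamma(t)^mdt\to\infty .
\]
If $w\ge-C\Theta(|\cdot|)$ were a supersolution, Proposition \ref{p:super} and \eqref{crit} would give $w(x)\ge V_T(x)-C\jp{x}^\kappa$ for all $T$. This is impossible.
\end{proof}

\begin{remark}
For unbounded $U$, the lower bound in the definition of $\cG_r$ cannot be relaxed to $-C\jp{x}^r$, even if $\lambda_0=0$. Take $n=p=1$, $U=\R$, $a_0=a_1=b_0=\sigma_0=0$, $\int p_1=1$ and $l=u^2$, so that $r=2$ and $V=0$. The function $v(x)=-\rho(x_0+\int x_1)^2$ satisfies $\cA^*Dv=0$ and $\rho v+H(x_0,Dv,D^2v)=0$. It is a viscosity solution. Indeed, at an extremum of $v\mp\psi$, the vector $Dg(x)$ is a nonnegative multiple of $x$ and lies in $D(\cA^*)$. Dissipativity of $\tilde\cA^*$ then gives $\Lambda\psi(x)\ge\langle x,\cA^*D\psi(x)\rangle=0$.
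\end{remark}

\section{Applications}\label{s:app}
\subsection{Optimal advertising without a spending cap}
Consider the goodwill model of \cite{GM} and \cite[Section 6.1]{dF}, where $n=p=q=1$. We take $U=[0,\infty)$ and
\[
b_0(y,u)=\beta u,\qquad\sigma_0(y,u)=s_0+s_1u+s_2\sqrt{y^+},\qquad l(y,u)=l_2(u)-l_1(y),
\]
with real constants $\beta,s_0,s_1,s_2$. Let the spending cost $l_2$ be continuous with $cu^2-C\le l_2(u)\le C(1+u^2)$. Let the utility $l_1$ be concave with $l_1(y)\ge-C(1+y^2)$. Assumptions \ref{a:state} and \ref{a:cost} hold with $r=2$ and $m=1$. By Theorem \ref{t:main} and Proposition \ref{p:det}(b), $V$ is the unique viscosity solution in $\cG_2$ whenever $\rho>\max\{0,2\lambda_0\}$.

If $\int|a_1|\le-a_0$, then $|\lambda-a_0|>|\int e^{\lambda\xi}a_1(\xi)d\xi|$ for $\operatorname{Re}\lambda>0$. In this case $\lambda_0\le0$, and every positive discount rate is allowed.

\subsection{Optimal investment with time-to-build}
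The model of \cite[Section 6.2]{dF} has $a_0=a_1=0$, so $\Delta(\lambda)=\lambda$ and $\lambda_0=0$. Under the assumptions made there on the data, Theorem \ref{t:sharp}(i) applies. For every $\rho>0$, the value function is the only viscosity solution of polynomial growth.

\subsection{Regulators with delays}
For linear dynamics, stabilizability is decided by the classical Hautus test, in its form for delay systems \cite{Ol}. The cost need not be quadratic or convex.

\begin{corollary}\label{c:rank}
Let $U=\R^p$, let $b_0(y,u)=\beta u$ with $\beta\in\R^{n\times p}$, and let $\sigma_0$ be constant. Let $l$ satisfy Assumption \ref{a:cost} and $l\ge c(|y|^r+|u|^r)-L$, and let $\rho>0$. Then \eqref{hjb} has a viscosity solution in $\cG_r$ if and only if
\[
\operatorname{rank}\Big[\Delta(\lambda),\ \beta+\int_{-d}^0e^{\lambda\xi}p_1(\xi)\,d\xi\Big]=n\qquad\text{whenever }\operatorname{Re}\lambda\ge\rho/r .
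\]
The solution is then unique in $\cG_r$ and equals $V$.
\end{corollary}

\begin{proof}
By Theorem \ref{t:main} and Proposition \ref{p:det}(a), we must show that the rank condition is equivalent to $r$-stabilizability. Write $\mathcal Bu=(\beta u,p_1u)$. The left eigenvectors of $\cA$ are the functionals
\[
\zeta(x)=\theta^\top\Big(x_0+\int_{-d}^0e^{\lambda\xi}x_1(\xi)\,d\xi\Big),\qquad \theta\in\mathbb C^n\setminus\{0\},\quad\theta^\top\Delta(\lambda)=0 .
\]
The rank condition fails exactly when one of them, with $\operatorname{Re}\lambda\ge\rho/r$, vanishes on the range of $\mathcal B$. In that case $\E\zeta(Y^{x,u}(t))=e^{\lambda t}\zeta(x)$ for every control, and \eqref{detinf} forces $V(x)=\infty$ whenever $\zeta(x)\ne0$.

If the rank condition holds, the Hautus test shows that the system is controllable on the finite dimensional spectral subspace for $\operatorname{Re}\lambda\ge\rho/r$. Pole placement on that subspace gives a bounded operator $F:X\to\R^p$ such that $\cA+\mathcal BF$ has growth bound less than $\rho/r$. The feedback $u=FY$ has cost at most $C\jp{x}^r$.
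\end{proof}

\end{document}
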